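\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{L'Hospital rules for absolute, complete, and matrix monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\HH{\mathcal H}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cK{\mathcal K}
\newcommand\cM{\mathcal M}
\newcommand\al{\alpha}
\newcommand\be{\beta}
\newcommand\ga{\gamma}
\newcommand\de{\delta}
\newcommand\ep{\varepsilon}
\newcommand\la{\lambda}
\newcommand\si{\sigma}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ and $g$ be smooth functions on an interval $(a,b)$, with
$f(a+)=g(a+)=0$ and $g'>0$. By the l'Hospital rule for monotonicity,
$f/g$ is nondecreasing whenever $f'/g'$ is. We determine the
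denominators $g$ for which this rule extends to monotonicity of higher
order. On a bounded interval the answers are as follows.
Nonnegativity, or alternation of signs, of the first $n\le\infty$
derivatives passes from $f'/g'$ to $f/g$ for all $f$ if and only if it
does so in the single case $f'(x)/g'(x)=x$. Matrix monotonicity of order
$n$ passes if and only if it does so when $f'/g'$ is a M\"obius function.
Operator monotonicity passes if and only if $(x-a)^2g'(x)/g(x)$ is
operator monotone, and on $(0,1)$ there is a similar criterion for
generating functions of Hausdorff moment sequences. As an application,
we prove that the Alzer--Qiu ratio for the complete elliptic integral
has strictly positive coefficients in powers of the squared modulus,
which implies its conjectured convexity.
\end{abstract}

Let $I:=(a,b)$, where $-\infty\le a<b\le\infty$. All functions on $I$
are assumed to be infinitely differentiable. A \emph{denominator} is a
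function $g$ on $I$ with $g(a+)=0$ and $g'>0$. For any $f$ with
$f(a+)=0$, let
\begin{equation*}
r:=\frac fg\quad\text{and}\quad\rho:=\frac{f'}{g'},
\quad\text{so that}\quad
r(x)=T_g\rho(x):=\frac1{g(x)}\int_a^x\rho(w)g'(w)\,dw.
\end{equation*}
We say that $g$ \emph{transfers} a class $\cK$ of functions if
$\rho\in\cK$ implies $r\in\cK$ for every such $f$. The l'Hospital rule
for monotonicity says that every denominator transfers the nondecreasing
functions.

For $n\in\{1,2,\dots,\infty\}$ and $\ep=\pm1$, let $\cA_n^\ep$ be the
class of functions $\rho$ on $I$ such that
\begin{equation*}
\ep^{j-1}\rho^{(j)}\ge0\quad\text{for all integers $j$ with }1\le j\le n.
\end{equation*}
Thus $\cA_2^+$ consists of the nondecreasing convex functions. A
function $\rho\ge0$ is absolutely monotone if $\rho\in\cA_\infty^+$, and
completely monotone if $-\rho\in\cA_\infty^-$. Replacing $f(x),g(x)$ by
$-f(-x),g(-x)$ exchanges the two signs $\ep$ and the two endpoints, so
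that functions vanishing at $b$ need no separate treatment. Define the
\emph{truncated mean}
\begin{equation}\label{eq:m}
m(x):=\frac1{g(x)}\int_a^x w\,g'(w)\,dw.
\end{equation}

\begin{theorem}\label{thm:single}
Let $g$ be a denominator, $n\in\{1,2,\dots,\infty\}$, and $\ep=\pm1$.
If the integral in \eqref{eq:m} converges, as it does when $a$ is
finite, then
\begin{equation*}
g\text{ transfers }\cA_n^\ep\iff m\in\cA_n^\ep.
\end{equation*}
If it diverges, then $g$ always transfers $\cA_n^-$, and it transfers
$\cA_n^+$ if and only if $-1/g\in\cA_n^+$.
\end{theorem}

Let $\cM_n$ be the class of functions $\rho$ such that
$\rho(X)\le\rho(Y)$ for all $n\times n$ Hermitian matrices $X\le Y$ with
spectra in $I$. The members of $\cM_\infty:=\bigcap_n\cM_n$ are the
operator monotone functions. By Loewner's theorem they are mixtures of
M\"obius functions. This is false for $\cM_n$ with $n$ finite, but
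M\"obius functions still decide the question.

\begin{theorem}\label{thm:mobius}
Let $I$ be bounded and let $n$ be a positive integer. A denominator $g$
transfers $\cM_n$ if and only if $T_g\rho\in\cM_n$ for the functions
$\rho(w)=1/(\si-w)$ with $\si\in\mathbb R\setminus[a,b]$.
\end{theorem}

Let $\HH$ be the class of generating functions of Hausdorff moment
sequences, that is, of functions
$s\mapsto\int_{[0,1]}(1-st)^{-1}\eta(dt)$ on $(0,1)$ with $\eta$ a
finite positive measure. For $\cM_\infty$ and $\HH$ the criterion
involves no integration.

\begin{theorem}\label{thm:moment}
Let $g$ be a denominator.
\begin{enumerate}
\item[(i)] If $a$ is finite, then $g$ transfers $\cM_\infty$ if and only
if the function $(x-a)^2g'(x)/g(x)$ is in $\cM_\infty$.
\item[(ii)] If $I=(0,1)$, then $g$ transfers $\HH$ if and only if the
function $sg'(s)/g(s)$ is in $\HH$. In that case $g$ also transfers
$\cA_\infty^+$.
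\end{enumerate}
\end{theorem}

In particular, the denominators that transfer $\cM_\infty$ in (i), or
$\HH$ in (ii), are closed under products and positive powers.
For an application, let $s\in(0,1)$ and
\begin{equation*}
k(s):=\frac2\pi\int_0^{\pi/2}\frac{du}{\sqrt{1-s\sin^2u}},\qquad
A(s):=\frac{\operatorname{artanh}\sqrt s}{\sqrt s},\qquad
W(s):=\frac{\ln k(s)}{\ln A(s)}.
\end{equation*}

\begin{theorem}\label{thm:AQ}
For $s\in(0,1)$ we have $W(s)=\sum_{j\ge0}d_js^j$, where $d_0=3/4$,
$d_j>0$ for all $j$, and $\sum_{j\ge0}d_j=1$. In particular,
$x\mapsto W(x^2)$ is absolutely monotone and strictly convex on $(0,1)$.
The function $W$ is not in $\HH$.
\end{theorem}

The rule for monotonicity was developed by Anderson, Vamanamurthy, and
Vuorinen \cite{AVV} and by Pinelis \cite{pin01,pin06}, among others.
Its extensions in \cite{kwong,BGM} also conclude with the monotonicity
pattern of a quotient. In \cite[Section~2.2]{pin01}, rules of this kind
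reduced Tops{\o}e's conjecture on the convexity of an entropy ratio to a
long computation, which was left undone. In 2026, van de Graaf
\cite{deGraaf} settled the conjecture by a Pick-function representation.
Pinelis \cite{pin26} then gave an elementary proof, in which membership
in $\HH$ is passed from $f'/g'$ to $f/g$ for the one denominator
$g(s)=-\ln(1-s)$. That step is the starting point of this note. It is
the case $sg'/g=\int_0^1(1-s)^{-u}du$ of Theorem~\ref{thm:moment}(ii).

Some sufficient conditions were known. Sign results for quotients with
log-convex data in the denominator are due to Jurkat \cite{jurkat} for
power series and to Mao and Tian \cite{maoTian} for Laplace transforms.
The denominator $g(x)=x$ on $(0,b)$ transfers $\cM_n$ by scaling; see
\cite{OT}. The ``if'' parts of Theorem~\ref{thm:moment} are slit-plane
versions of the lemma of Sakaguchi \cite{sakaguchi} and Libera
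\cite{libera} on starlike denominators. For $g'(0)=1$, the condition in
(ii) describes the universally starlike functions of Ruscheweyh,
Salinas, and Sugawa \cite{RSS}. To our knowledge,
Theorems~\ref{thm:single} and~\ref{thm:mobius} and the ``only if'' parts
of Theorem~\ref{thm:moment} are new.

Alzer and Qiu \cite[Section~4]{AQ} conjectured in 2004 that $W(x^2)$ is
increasing and convex. After bounds by Kup\'an and Sz\'asz \cite{KS},
Qiu, Bao, Ma, and Jiang \cite[Theorem~1.7]{QBMJ} proved the
monotonicity, in the stronger form that $(W(s)-3/4)/s$ increases. We
know of no earlier proof of the convexity or of the positivity of all
the coefficients. Since $W\notin\HH$, there is no moment representation
as in \cite{deGraaf,pin26}. We instead apply the rule for absolute
monotonicity three times, with no numerical estimates.

\section{Two flow lemmas}

Let $\cB$ be the class of nonnegative operator monotone functions on
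$(0,\infty)$, also called complete Bernstein functions. We use the
following facts from \cite[Chapters~6, 7, and~12]{SSV}. A function
$B\ge0$ is in $\cB$ if and only if it extends analytically to
$\mathbb C\setminus(-\infty,0]$ with $\Im B\ge0$ on the upper
half-plane, and if and only if
\begin{equation}\label{eq:B}
B(x)=\int_{[0,1]}\frac{x}{(1-t)x+t}\,\eta(dt)
\end{equation}
for a finite positive measure $\eta$. The class $\cB$ is a convex cone,
closed under composition, pointwise limits, and convergent mixtures. If
$0\ne B\in\cB$, then $x/B\in\cB$. By \eqref{eq:B}, the value $B(z)$ lies
in the closed sector between the positive axis and the ray through $z$,
and
\begin{equation}\label{eq:growth}
|B(z)|\le\frac{B(1)(1+|z|)}{\cos(\frac12\arg z)}.
\end{equation}
The substitution $x=1/(1-s)$ turns the kernel in \eqref{eq:B} into
$1/(1-st)$, and so identifies $\cB$ with $\HH$.

The classes $\cA_n^\ep$ are convex cones, and they are closed under
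composition by Fa\`a di Bruno's formula. A sign condition on a $j$th
derivative is equivalent to the same condition on all $j$th differences.
Such conditions are therefore preserved by pointwise limits and by
mixtures, provided that the resulting function is smooth.

The \emph{flow} of a smooth function $v$ will mean the solution of
$\partial_t\phi_t=-v(\phi_t)$ with $\phi_0(x)=x$.

\begin{lemma}\label{lem:euler}
Let $\cK$ be one of the classes $\cA_n^\ep$ on an open interval $J$, or
the class $\cB$ on $J=(0,\infty)$. Suppose that the flow $\phi_t$ of $v$
exists in $J$ for all $t\ge0$. Suppose also that there are maps
$S_h\colon J\to J$ in $\cK$ with $S_h(x)=x-hv(x)+O(h^2)$ as
$h\downarrow0$, locally uniformly in $x$. Then $\phi_t\in\cK$ for all
$t\ge0$.
\end{lemma}

\begin{proof}
For $t>0$, the $N$th iterate of $S_{t/N}$ is in $\cK$. It tends to
$\phi_t$ pointwise as $N\to\infty$, by the convergence of Euler's
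method.
\end{proof}

\begin{lemma}\label{lem:average}
Let $g$ be a denominator, and let $\rho g'$ be integrable near $a$.
The flow of $g/g'$ is $\phi_t^g:=g^{-1}(e^{-t}g)$, and
\begin{equation}\label{eq:mixture}
T_g\rho=\int_0^\infty e^{-t}\,\rho\circ\phi_t^g\,dt.
\end{equation}
If $\rho$ is nondecreasing, then
\begin{equation}\label{eq:derivative}
(T_g\rho)'(x)=\frac{g'(x)}{g(x)}\bigl(\rho(x)-T_g\rho(x)\bigr)
=\frac{g'(x)}{g(x)^2}\int_a^x\rho'g.
\end{equation}
The integral in \eqref{eq:m} converges if and only if
$G(x):=\int_a^xg$ is finite. In that case $G$ is a denominator,
\begin{equation}\label{eq:G}
\frac G{G'}=x-m,\qquad\frac{g'}g=\frac{m'}{x-m},
\end{equation}
and, if $\rho$ is nondecreasing or is complex-valued with $\rho'$
bounded,
\begin{equation}\label{eq:key}
T_g\rho=\rho-(x-m)\,T_G\rho',\qquad (T_g\rho)'=m'\;T_G\rho'.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows by differentiating
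$g(\phi_t^g)=e^{-t}g$, and \eqref{eq:mixture} is the substitution
$g(w)=e^{-t}g(x)$. The first equality in \eqref{eq:derivative} is the
quotient rule, valid for any $\rho$. By Tonelli's theorem (or Fubini's,
when $\rho'$ is bounded and $G$ is finite),
\begin{equation*}
g(x)\bigl(\rho(x)-T_g\rho(x)\bigr)
=\int_a^x g'(w)\int_w^x\rho'(u)\,du\,dw=\int_a^x\rho'g.
\end{equation*}
This gives \eqref{eq:derivative}. For $\rho(w)=w$ the same computation
gives the convergence criterion, $x-m=G/g$, and $m'=g'G/g^2$, whence
\eqref{eq:G}. Since $\int_a^x\rho'g=G\,T_G\rho'$, we obtain
\eqref{eq:key}.
\end{proof}

Formula \eqref{eq:derivative} underlies the monotonicity rules in
\cite{pin06}. The correspondence between starlike functions and flows
is classical; see \cite{BP}. The point of \eqref{eq:key} is that it
involves the flow associated with $G$ rather than with $g$, and that
$m$ alone controls this flow.

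\section{The single test}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\cD$ be the class of derivatives of functions in $\cA_n^\ep$, that
is, of functions $\psi$ with $\ep^j\psi^{(j)}\ge0$ for $0\le j<n$.
It is closed under products by the Leibniz formula. By Fa\`a di Bruno's
formula, $\psi\circ\phi\in\cD$ whenever $\psi\in\cD$ and
$\phi\colon I\to I$ is in $\cA_n^\ep$.

Suppose that the integral in \eqref{eq:m} converges. The condition
$m\in\cA_n^\ep$ is necessary, since the identity function is in
$\cA_n^\ep$. Conversely, assume this condition. Since $a<m(x)<x$, the
functions
\begin{equation*}
S_h(x):=(1-h)x+h\,m(x)=x-h\,\frac{G(x)}{G'(x)},\qquad 0<h<1,
\end{equation*}
map $I$ into itself, and they belong to $\cA_n^\ep$. By
Lemma~\ref{lem:euler}, $\phi_t^G\in\cA_n^\ep$ for all $t\ge0$. For
$\rho\in\cA_n^\ep$, formulas \eqref{eq:key} and \eqref{eq:mixture} now
give
\begin{equation*}
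r'=m'\int_0^\infty e^{-t}\,\rho'\circ\phi_t^G\,dt\in\cD.
\end{equation*}

Suppose next that the integral diverges, so that $a=-\infty$ and
$G=\infty$. If $\rho$ is nondecreasing, concave, and nonconstant, then
$\rho(w)\le c_0+c_1w$ with $c_1>0$, and $\rho g'$ is not integrable near
$a$. So, for $n\ge2$, the only derivative ratios in $\cA_n^-$ are the
constants. For $n=1$ the transfer follows from \eqref{eq:derivative}.

It remains to treat $\ep=1$. If $-1/g\in\cA_n^+$, then composing with
$y\mapsto-1/y$ on $(-\infty,0)$ shows that $g\in\cA_n^+$, and hence
$g\in\cD$. For $\rho\in\cA_n^+$, both $g'/g^2$ and $\int_a^x\rho'g$ are
then in $\cD$, so that $r'\in\cD$ by \eqref{eq:derivative}. Conversely,
let $g$ transfer $\cA_n^+$. Take $\rho(w)=e^{\de w}$ with $\de>0$, fix
$x_0\in I$, and let $J_\de(x):=\int_{-\infty}^xe^{\de w}g(w)\,dw$. By
\eqref{eq:derivative},
\begin{equation*}
\frac{g'}{g^2}\,\frac{J_\de}{J_\de(x_0)}\in\cD.
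\end{equation*}
As $\de\downarrow0$, we have $J_\de(x_0)\to\infty$, while
$J_\de(x)-J_\de(x_0)$ stays bounded for each $x$. Thus $g'/g^2\in\cD$.
\end{proof}

\paragraph{Remark.}
If $I=(0,1)$ and $m\in\cA_\infty^+$, then $m$ is a possibly defective
probability generating function. The $\phi_t^G$ are then the generating
functions of the Markov branching process with unit rate and this
offspring law \cite[Chapter~V]{harris}.

\paragraph{Remark.}
The condition on the first derivative is what makes the theory
nontrivial. If $a$ is finite and $g$ transfers all convex functions,
then $m$ and $-m$ are both convex. Hence $m$ is affine, and
$g(x)=c(x-a)^\la$ by \eqref{eq:G}; cf.\ Toader \cite{toader}.

\section{The M\"obius test}

In this section $I$ is bounded. Since every denominator transfers
$\cM_1$, we assume that $n\ge2$. We use the criterion of Dobsch and
Donoghue in the form given by Hein\"avaara
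\cite[Theorem~4.1]{heinavaara}: a smooth function $\rho$ is in $\cM_n$
if and only if
\begin{equation}\label{eq:DD}
(q^2\rho)^{(2n-1)}\ge0\text{ on }I
\quad\text{for all real polynomials $q$ of degree $\le n-1$}.
\end{equation}

\begin{lemma}\label{lem:local}
If $\rho\in\cM_n$, $y\in[a,b]$, and $u$ is a real polynomial of degree
$\le n-2$, then $h(w):=(w-y)u(w)^2\rho(w)$ satisfies $h^{(2n-2)}\ge0$
on $I$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $y\in I$. Applying \eqref{eq:DD} with
$q=(w-y)u$, we get
\begin{equation*}
\bigl((w-y)^{2n-1}h^{(2n-2)}\bigr)'
=(w-y)^{2n-2}\bigl((w-y)h\bigr)^{(2n-1)}\ge0.
\end{equation*}
So $(w-y)^{2n-1}h^{(2n-2)}$ is nonpositive to the left of $y$ and
nonnegative to the right of $y$.
\end{proof}

We shall compare $\rho$ with one of two rational functions. The first is
its Pad\'e approximant, whose relation to matrix monotonicity is known;
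see \cite{KoS}. The second has a pole at $a$.

\begin{proof}[Proof of Theorem~\ref{thm:mobius}]
The test functions are bounded and operator monotone on $I$, so the
condition is necessary. Assume that it holds. Fix $\rho\in\cM_n$ with
$\rho g'$ integrable near $a$, a point $x\in I$, and a real polynomial
$q$ of degree $\le n-1$. Let
$\Lambda(\psi):=(q^2\,T_g\psi)^{(2n-1)}(x)$. By \eqref{eq:DD}, it
suffices to show that $\Lambda(\rho)\ge0$. Repeated use of the identity
$(T_g\psi)'=(g'/g)(\psi-T_g\psi)$ gives
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=c\,T_g\psi(x)+\sum_{j=0}^{2n-2}c_j\psi^{(j)}(x),
\qquad c_{2n-2}=q(x)^2\,\frac{g'(x)}{g(x)}\ge0,
\end{equation}
with real $c,c_j$ not depending on $\psi$. Also, $\Lambda(1)=0$. Let
\begin{equation*}
\tau_-:=\frac1{a-x},\qquad\tau_+:=\frac1{b-x},\qquad
\chi_\tau(w):=\frac{w-x}{1-\tau(w-x)}.
\end{equation*}
For nonzero $\tau\in(\tau_-,\tau_+)$ we have
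$\chi_\tau(w)=\tau^{-2}(\si-w)^{-1}-\tau^{-1}$, where
$\si=x+1/\tau\notin[a,b]$. By the hypothesis, and by continuity at
$\tau=0$,
\begin{equation}\label{eq:tests}
\Lambda(\chi_\tau)\ge0\quad\text{for }\tau\in(\tau_-,\tau_+).
\end{equation}

Define a linear functional $L$ on polynomials in $\tau$ of degree
$\le2n-3$ by $L(\tau^j):=\rho^{(j+1)}(x)/(j+1)!$. For a polynomial $\Pi$
of degree $\le2n-3$, the Leibniz formula gives
\begin{equation*}
(\Pi\rho)^{(2n-2)}(x)=(2n-2)!\;L\bigl(\tau^{2n-3}\,\Pi(x+1/\tau)\bigr).
\end{equation*}
So Lemma~\ref{lem:local}, with $y=a$ and $y=b$, shows that $L$ is
nonnegative on $(\tau-\tau_-)p(\tau)^2$ and $(\tau_+-\tau)p(\tau)^2$ for
all real polynomials $p$ of degree $\le n-2$. By the Markov--Luk\'acs
theorem, $L$ is nonnegative on all polynomials of degree $\le2n-3$ that
are nonnegative on $[\tau_-,\tau_+]$. We may assume that $L$ is strictly
positive on the nonzero ones: otherwise add
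$\de\int_{\tau_-/2}^{\tau_+/2}\chi_\tau\,d\tau$ to $\rho$, and let
$\de\downarrow0$ at the end.

Then $L$ has two quadrature formulas
$L(p)=\sum_i\omega_ip(\tau_i)$ with weights $\omega_i>0$
\cite[Chapters~II and~IV]{KaS}. The Gauss formula has $n-1$ nodes in
$(\tau_-,\tau_+)$ and is exact up to degree $2n-3$. The Radau formula
has the node $\tau_-$ and $n-2$ nodes in $(\tau_-,\tau_+)$, and is exact
up to degree $2n-4$. For either formula, let
\begin{equation*}
\tilde\rho:=\rho(x)+\sum_i\omega_i\chi_{\tau_i},\qquad
u(w):=\prod_{i\colon\tau_i\ne\tau_-}\bigl(1-\tau_i(w-x)\bigr).
\end{equation*}
Then $u>0$ on $I$. Since $\chi_\tau(w)=\sum_{j\ge0}\tau^j(w-x)^{j+1}$
near $x$, the derivatives of $\tilde\rho$ and $\rho$ at $x$ agree up to
order $2n-2$ for the Gauss formula, and up to order $2n-3$ for the Radau
formula.

If $c\le0$, use the Gauss formula, and let $h:=u^2(\rho-\tilde\rho)$.
Here $u^2\tilde\rho$ is a polynomial of degree $\le2n-2$, so that
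$h^{(2n-1)}\ge0$ by \eqref{eq:DD}. All derivatives of $h$ of lower order
vanish at $x$. By Taylor's formula, $\rho\le\tilde\rho$ on $(a,x]$. Now
\eqref{eq:Lambda} and \eqref{eq:tests} give
\begin{equation*}
\Lambda(\rho)=\Lambda(\tilde\rho)+c\,T_g(\rho-\tilde\rho)(x)\ge0.
\end{equation*}

If $c>0$, use the Radau formula. As $\tau\downarrow\tau_-$, the
functions $\chi_\tau$ decrease to $\chi_{\tau_-}$, and
$T_g\chi_\tau(x)$ is bounded below by \eqref{eq:Lambda} and
\eqref{eq:tests}. By monotone convergence, $\chi_{\tau_-}g'$ is
integrable near $a$ and $\Lambda(\chi_{\tau_-})\ge0$. Hence
$\Lambda(\tilde\rho)\ge0$. Let $h:=(w-a)u^2(\rho-\tilde\rho)$. Here
$(w-a)u^2\tilde\rho$ is a polynomial of degree $\le2n-3$, so that
$h^{(2n-2)}\ge0$ by Lemma~\ref{lem:local}. All derivatives of $h$ of
lower order vanish at $x$. It follows that $\rho\ge\tilde\rho$ on $I$
and $(\rho-\tilde\rho)^{(2n-2)}(x)\ge0$. Therefore
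\begin{equation*}
\Lambda(\rho)=\Lambda(\tilde\rho)+c\,T_g(\rho-\tilde\rho)(x)
+c_{2n-2}\,(\rho-\tilde\rho)^{(2n-2)}(x)\ge0.\qedhere
\end{equation*}
\end{proof}

\section{The moment criterion}

Both parts of Theorem~\ref{thm:moment} come from the next lemma, in
which functions in $\cB$ are identified with their restrictions to $I$.

\begin{lemma}\label{lem:B}
Let $g$ be a denominator on $I=(a,\infty)$, where $0\le a<\infty$, and
let $Q(x):=x(x-a)g'(x)/g(x)$. Then $g$ transfers $\cB$ if and only if
$Q\in\cB$. In that case $\phi_t^g\in\cB$ for all $t\ge0$.
\end{lemma}

\paragraph{Sufficiency.}
Let $Q\in\cB$. Then $B:=x/Q\in\cB$, and $v:=(x-a)B$ coincides with
$g/g'$ on $I$. The flow $\phi_t$ of $v$ exists in $(0,\infty)$ for all
$t\ge0$: it is $\phi_t^g$ on $I$, and it moves the points of $(0,a]$
toward the fixed point $a$. The maps
\begin{equation*}
S_h:=\frac{x}{1+hB}+a\,\frac{hB}{1+hB}=x-\frac{hv}{1+hB}
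\end{equation*}
are in $\cB$. By Lemma~\ref{lem:euler}, $\phi_t\in\cB$. For
$\rho\in\cB$, the integral $\int_0^\infty e^{-t}\rho\circ\phi_t\,dt$
converges on $(0,\infty)$, because $\phi_t(x)\le\max(x,a)$. So
$T_g\rho\in\cB$ by \eqref{eq:mixture}.

\paragraph{Necessity: continuation of the M\"obius averages.}
Let $g$ transfer $\cB$. Then $m\in\cB$, and $m(a)=a$ if $a>0$. Let now
$\phi_t$ be the flow of $x-m$ on $(0,\infty)$. It is $\phi_t^G$ on $I$,
and $e^{-t}x\le\phi_t(x)\le a$ for $x\in(0,a]$, so it exists for all
$t\ge0$. Lemma~\ref{lem:euler}, with $S_h=(1-h)x+hm$, gives
$\phi_t\in\cB$.

For nonzero $z,\si$ with $|\arg z|<\arg\si\le\pi$, let
$\rho_\si(w):=\si/(\si-w)$ and
\begin{equation*}
U(z,\si):=\rho_\si(z)-\bigl(z-m(z)\bigr)
\int_0^\infty e^{-t}\rho_\si'\bigl(\phi_t(z)\bigr)\,dt.
\end{equation*}
Here $\phi_t(z)$ is continuous in $t$ by Vitali's theorem, and it lies
in the sector between the positive axis and the ray through $z$. If
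$\arg\si-|\arg z|\ge\theta$, where $0<\theta<\pi/2$, then
$|\si-\phi_t(z)|\ge|\si|\sin\theta$, and hence
\begin{equation}\label{eq:U-bound}
|U(z,\si)|\le\frac1{\sin\theta}+\frac{|z-m(z)|}{|\si|\sin^2\theta}.
\end{equation}
By the same bound on the integrand, $U$ is continuous on its domain,
analytic in $z$, and jointly analytic in the interior. For $z\in I$ we
have $U(z,\si)=T_g\rho_\si(z)$ by \eqref{eq:key}. By \eqref{eq:G} and
analytic continuation,
\begin{equation}\label{eq:ODE}
\partial_zU=p(z)\bigl(\rho_\si(z)-U\bigr),
\quad\text{where}\quad p(z):=\frac{m'(z)}{z-m(z)}.
\end{equation}
The function $p$ is meromorphic on $\mathbb C\setminus(-\infty,0]$ and
equals $g'/g$ on $I$.

\paragraph{Necessity: a maximum principle.}
We claim that, for $0<\theta<\pi/2$,
\begin{equation}\label{eq:sector}
\Im U(z,e^{i\theta}z)\le0\quad\text{if }0\le\arg z\le\pi-\theta.
\end{equation}
On the side $\arg z=\pi-\theta$, the number $\si=e^{i\theta}z$ is
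negative. Then $1-\rho_\si(w)=w/(w+|\si|)$ is in $\cB$, and so
$1-U(\cdot,\si)\in\cB$ by the hypothesis. This gives \eqref{eq:sector}
on that side.

On the side $z>0$ we have $\Im\si>0$, so that $\Im\rho_\si\le0$ on
$(0,\infty)$. The function
$\kappa(t):=\exp\bigl(-\int_0^tm'(\phi_u(z))\,du\bigr)$ is positive and
nonincreasing. Differentiation in $t$ shows that
$\kappa(t)\bigl(\phi_t(z)-m(\phi_t(z))\bigr)=e^{-t}(z-m(z))$. Thus,
\begin{align*}
U(z,\si)&=\rho_\si(z)+\int_0^\infty\kappa(t)\,
\partial_t\rho_\si\bigl(\phi_t(z)\bigr)\,dt\\
&=\lim_{R\to\infty}\Bigl(\kappa(R)\rho_\si\bigl(\phi_R(z)\bigr)
+\int_0^R\bigl(-\kappa'(t)\bigr)\rho_\si\bigl(\phi_t(z)\bigr)\,dt\Bigr),
\end{align*}
which gives \eqref{eq:sector} on this side as well.

By \eqref{eq:U-bound} and \eqref{eq:growth},
$U(z,e^{i\theta}z)=O(1+1/|z|)$ in the sector. Since its opening is less
than $\pi$, the Phragm\'en--Lindel\"of principle yields
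\eqref{eq:sector}.

\paragraph{Necessity: the logarithmic singularity.}
Take a point $z_0$ in the upper half-plane that is not a pole of $p$.
Let $\hat g(z):=\exp\int_{z_0}^zp$ in a small disk about $z_0$, and fix
$z_1:=e^{-i\de}z_0$ in that disk, with $\de>0$ small. Let
$\si=e^{i\theta}z_0$. Solving \eqref{eq:ODE} along the circular arc from
$z_1$ to $z_0$, we get
\begin{equation*}
U(z_0,\si)=\hat g(z_1)U(z_1,\si)
+\int_{z_1}^{z_0}\frac{\si\,\hat g'(w)}{\si-w}\,dw.
\end{equation*}
Let $\theta\downarrow0$. The first term on the right is bounded, by
\eqref{eq:U-bound} with $\de$ in place of $\theta$. In the integral,
$\hat g'(w)=\hat g'(\si)+O(|\si-w|)$. Therefore
\begin{equation*}
U(z_0,e^{i\theta}z_0)=z_0\,p(z_0)\ln\frac1\theta+O(1).
\end{equation*}
By \eqref{eq:sector}, the function $V(z):=zp(z)$ satisfies $\Im V\le0$
on the upper half-plane away from its poles. Hence it has no poles or
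zeros there, since near either $\Im V$ would take both signs.

We have $V>0$ on $I$. If $a>0$, then $m(x)-x$ is concave, analytic, not
identically zero, nonnegative at $0+$, and zero at $a$. So it is
positive on $(0,a)$ and has a simple zero at $a$. Since $m'>0$, we get
$V<0$ on $(0,a)$. In all cases, $Q=(z-a)V$ is analytic on
$\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$.

On the upper half-plane choose $\arg V\in[-\pi,0]$. The bounded harmonic
function $\arg V(z)+\arg(z-a)$ tends to $0$ at the points of
$(0,\infty)\setminus\{a\}$, and its limit values at the points of
$(-\infty,0)$ lie in $[0,\pi]$. By the maximum principle, all its values
lie in $[0,\pi]$. So $Q\in\cB$, and Lemma~\ref{lem:B} is proved.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The ratios $r$ and $\rho$ are unaffected by an increasing change of the
variable.

For (i), let $y=(x-a)/(b-x)$, or $y=x-a$ if $b=\infty$. This map and its
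inverse are operator monotone, and $y^2\,d/dy$ is a positive multiple of
$(x-a)^2\,d/dx$. So we may assume that $I=(0,\infty)$. If $g$ transfers
$\cM_\infty$, then it transfers $\cB$, and $x^2g'/g\in\cB$ by
Lemma~\ref{lem:B}. Conversely, if the positive function $x^2g'/g$ is
operator monotone, then $\phi_t^g\in\cB$ by the same lemma, and $g$
transfers $\cM_\infty$ by \eqref{eq:mixture}.

For (ii), let $x=1/(1-s)$. Then $s\,d/ds=x(x-1)\,d/dx$, and the
equivalence is Lemma~\ref{lem:B} with $a=1$. If $g$ transfers $\HH$,
then $m$ is the limit, as $\de\downarrow0$, of the functions
$(T_g\rho_\de-1)/\de\in\cA_\infty^+$, where now
$\rho_\de(s):=1/(1-\de s)$. By Theorem~\ref{thm:single}, $g$ transfers
$\cA_\infty^+$.
\end{proof}

\section{Strict positivity for the Alzer--Qiu ratio}

In this section $I=(0,1)$. Write $\psi\succeq0$ if $\psi$ is the sum on
$I$ of a power series with nonnegative coefficients, and $\psi\succ0$ if
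all the coefficients are strictly positive. By Bernstein's theorem,
$\psi\succeq0$ means that $\psi$ is absolutely monotone. So, if $g$
transfers $\cA_\infty^+$, then $\rho\succeq0$ implies $T_g\rho\succeq0$.
If moreover $g$ is analytic at $0$ with $g'(0)>0$, then
\begin{equation}\label{eq:strict}
\rho\succ0\implies T_g\rho\succ0.
\end{equation}
Indeed, if $c_js^j$ is a term of $\rho$, then
$T_g(\rho-c_js^j)\succeq0$, while $T_g(s^j)\sim s^j/(j+1)$ as
$s\downarrow0$.

\paragraph{Two auxiliary quotients.}
Let $\ell(s):=\frac2\pi\int_0^{\pi/2}\sqrt{1-s\sin^2u}\,du$ and
$P:=1-(1-s)A$. The standard differentiation formulas are
\begin{equation}\label{eq:elliptic}
2s(1-s)k'=\ell-(1-s)k,\qquad 2s\ell'=\ell-k,\qquad 2s(1-s)A'=P.
\end{equation}
Let
\begin{equation*}
\al:=\frac k\ell\quad\text{and}\quad
\be:=\frac{A-1}P=\frac{sA}P-1=\frac12+\frac s5+\cdots.
\end{equation*}
Both $k$ and $\ell$ are analytic with positive real part on
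$\mathbb C\setminus[1,\infty)$. On the upper half-plane,
$\Im k\ge0\ge\Im\ell$. Hence $\al\in\HH$, and then
$1/((1-s)\al)\in\HH$ by the property $x/B\in\cB$. Since $\al$ is a
nonconstant member of $\HH$ with $\al(0)=1$, its coefficients are
strictly positive and nonincreasing. Thus,
\begin{equation}\label{eq:alpha}
\al\succ0,\qquad\al-1\succeq0,\qquad1-(1-s)\al\succeq0.
\end{equation}
Next,
\begin{equation*}
\be(s)=\int_0^1\frac{t\cdot t^{-1/2}\,dt}{1-st}\bigg/
\int_0^1\frac{(1-t)\,t^{-1/2}\,dt}{1-st}.
\end{equation*}
A quotient of two functions in $\HH$ is in $\HH$ if the ratio of their
representing densities is nondecreasing
(\cite[Theorem~1.10]{RSS}, \cite[Lemma~1]{pin26}). Here that ratio is
$t/(1-t)$, so that $\be\in\HH$.

From \eqref{eq:elliptic} we obtain
\begin{equation}\label{eq:logs}
\frac{sP'}P=\be+\frac12,\qquad
\frac{sk'}k=\frac1{2(1-s)\al}-\frac12,\qquad
\frac{A'}A=\frac1{2(1-s)(1+\be)},
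\end{equation}
and then
\begin{equation*}
2s(1-s)\al'=1-2(1-s)\al+(1-s)\al^2,\qquad
2s\be'=\frac1{1-s}-\be-2\be^2.
\end{equation*}
In terms of $D_\al:=\al/2-(1-s)\al'$ and $D_\be:=\be/2-(1-s)\be'$, the
last two equations read
\begin{equation}\label{eq:D}
2sD_\al=(\al-1)\bigl(1-(1-s)\al\bigr),\qquad
2sD_\be=\be-1+2(1-s)\be^2.
\end{equation}
In particular, $D_\al\succeq0$ by \eqref{eq:alpha}.

\paragraph{The first application.}
Differentiating the second equation in \eqref{eq:D} gives
$sD_\be'+(1+2\be)D_\be=\be'/2$. Take $g:=P^2$ and $f:=gD_\be$. By
\eqref{eq:logs}, $sg'/g=1+2\be\in\HH$, so that $g$ transfers
$\cA_\infty^+$ by Theorem~\ref{thm:moment}(ii). Also,
\begin{equation*}
\frac{f'}{g'}=D_\be+\frac{sD_\be'}{1+2\be}
=\frac14\bigl(\ln(1+2\be)\bigr)'\succeq0,
\end{equation*}
because $\ln(1+2x)\in\cB$ and hence $\ln(1+2\be)\in\HH$. Therefore
$D_\be=f/g\succeq0$. Note that $D_\be(0)=1/20>0$. So the positive
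function $\ga:=(1-s)\al\be$ satisfies
\begin{equation}\label{eq:gamma}
\ga(0)=\frac12,\qquad-\ga'=\be D_\al+\al D_\be\succ0.
\end{equation}

\paragraph{The second application.}
Take $g:=Pk$ and $f:=A\cdot(\ell-(1-s)k)$. By \eqref{eq:elliptic},
\begin{equation*}
\frac fg=\frac{(\ln k)'}{(\ln A)'}\quad\text{and}\quad
f'=\frac{Ak}2+Pk'.
\end{equation*}
By \eqref{eq:logs},
\begin{equation*}
\frac{sg'}g=\be+\frac1{2(1-s)\al}\in\HH,\qquad
\frac{sf'}g=\frac\be2+\frac1{2(1-s)\al}.
\end{equation*}
So $g$ transfers $\cA_\infty^+$ by Theorem~\ref{thm:moment}(ii), and, in
view of \eqref{eq:gamma},
\begin{equation*}
\frac{f'}{g'}=\frac{1+\ga}{1+2\ga}
=\frac12+\frac14\sum_{j\ge0}\Bigl(\frac12-\ga\Bigr)^j\succ0.
\end{equation*}
By \eqref{eq:strict}, $(\ln k)'/(\ln A)'\succ0$, with constant term
$3/4$.

\paragraph{The third application.}
Take $g:=\ln A$ and $f:=\ln k$. The coefficients of $1+\be\in\HH$ are
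nonincreasing. So, by \eqref{eq:logs}, all nonconstant coefficients of
the positive function $1/g'=2(1-s)(1+\be)$ are nonpositive. Hence
$g'\succeq0$ and $g\succeq0$, and $v:=g/g'$ satisfies
\begin{equation*}
1-v'=-g\cdot(1/g')'\succeq0.
\end{equation*}
For $0<h<1$, the function $S_h:=s-hv$ therefore belongs to
$\cA_\infty^+$ and maps $I$ into itself. By Lemma~\ref{lem:euler} and
\eqref{eq:mixture}, $g$ transfers $\cA_\infty^+$. Now \eqref{eq:strict}
gives $W=f/g\succ0$, with $d_0=3/4$.

As $s\uparrow1$, both $k(s)$ and $A(s)$ are asymptotic to positive
multiples of $-\ln(1-s)$. Thus $\sum_{j\ge0}d_j=W(1-)=1$. The absolute
monotonicity and strict convexity of $W(x^2)$ follow from $d_j>0$.

Finally, $W$ extends analytically to $(-\infty,1)$. As $s\to-\infty$,
both $\ln k(s)$ and $\ln A(s)$ are asymptotic to $-\frac12\ln|s|$, so
that $W(s)\to1>W(0)$. Every function in $\HH$ extends analytically to a
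nondecreasing function on $(-\infty,1)$. Hence $W\notin\HH$, and
Theorem~\ref{thm:AQ} is proved.

\paragraph{Use of AI tools.}
The arguments and the text of this note were produced by an AI system.
No proof relies on machine computation.

\end{document}
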